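\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jp}[1]{\langle #1 \rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Asymptotically lossless private anonymization of data with outliers: sharp thresholds for heavy-tailed independent components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically lossless private anonymization of data with outliers}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization and its robust variant ICSA mask a data set by permuting its latent coordinates. Neither is differentially private, and it has been unclear whether any method can protect outlying subjects and still represent them correctly. We study this question for the independent component model of fixed dimension $p \geq 2$. The mixing matrix is unknown and well-conditioned, and the unknown latent densities have H\"older smoothness $s \in (0,1)$ and Pareto-type tails of index at least $\alpha$. If $\alpha > 2$ and $s > p/(p+1)$, we show that a stratified form of latent permutation turns $n$ records into $n$ records with $(\varepsilon, \delta)$-differential privacy, where $\varepsilon, \delta \to 0$. The total variation distance between the law of the entire release, outliers included, and the law of the original sample tends to zero. Moreover, every asymptotically linear estimator takes the same value on the two data sets up to $o_P(n^{-1/2})$. If $\alpha < 2$ or $s \leq p/(p+1)$, and the constant bounding the model is large enough, no method with bounded $\varepsilon$ and $\delta = o(n^{-1/2})$ makes this distance vanish uniformly over the model. The boundary $\alpha = 2$ is left open.

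\keywords{Data anonymization \and Differential privacy \and Heavy tails \and Independent component model \and Latent space permutation}
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper asks how much has to be given up when a data set with outliers is anonymized. As in Perkonoja and Virta \cite{PV26}, the outliers are genuine members of the population, such as the largest firms in a business survey, so a release without them would misdescribe it. Those authors seek a compromise between reproducing the outliers well enough for analysis and hiding them well enough for privacy. We take both demands in a strong form. Let $X \in \R^{n \times p}$ have independent rows with law $P$, and let $X^* = \cM(X) \in \R^{n \times p}$ be the output of a randomized method $\cM$.

\begin{enumerate}
    \item[(i)] (Utility) The method is \textit{asymptotically lossless} if the law $\cM P^n$ of $X^*$ satisfies $\TV(\cM P^n, P^n) \to 0$, where $\TV$ is the total variation distance. Every analysis, including an analysis of the most extreme records, then has the same asymptotic sampling behavior on $X^*$ as on $X$.
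    \item[(ii)] (Privacy) The method is $(\varepsilon, \delta)$-\textit{differentially private} (DP) \cite{DMNS06,DR14} if
    \[
    \Pr\{\cM(X) \in F\} \leq e^{\varepsilon} \Pr\{\cM(\tilde X) \in F\} + \delta
    \]
    for all events $F$ and all fixed data sets $X, \tilde X$ that differ in one row, however outlying that row is.
\end{enumerate}

Spectral anonymization (SA) \cite{LV10} permutes each principal component of the data separately. It was shown in \cite{PV26} that SA reproduces a severe outlier almost exactly. The remedy proposed there, ICSA, permutes robust invariant coordinates \cite{TCDO09} instead and is supported by experiments. Both methods return the sample mean unchanged, so neither satisfies (ii) for any $\delta < 1$. SA also fails (i) for normal data, where it doubles the asymptotic variance of the cross-covariances \cite{PV24}. Experiments with other synthetic data generators suggest that protecting outliers means losing them \cite{SOT22}.

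Permuting latent coordinates preserves a distribution when those coordinates are independent. The natural setting for these methods is therefore the independent component model $x = Az$. We consider the class $\cP(\alpha, s, L)$, defined in Section~\ref{subsec:model}, in which $A$ is unknown and each $z_j$ has an unknown density with H\"older smoothness $s$ and Pareto-type tails of unknown indices at least $\alpha$. The constant $L$ bounds the remaining parameters. The index $\alpha$ measures outlier severity, since the largest record can be of order $n^{1/\alpha}$. For every $\alpha \neq 2$, our main result determines whether (i) and (ii) are compatible.

\begin{theorem}\label{theo:main}
    Fix $p \geq 2$, $\alpha > 0$, $s \in (0,1)$ and $L \geq \max(\alpha, 1)$, and write
    \[
    \mathrm{loss}_n(\cM) = \sup_{P \in \cP(\alpha, s, L)} \TV(\cM P^n, P^n).
    \]
    \begin{itemize}
        \item[(a)] Suppose that $\alpha > 2$ and $s > p/(p+1)$. There is $c = c(p, \alpha, s, L) > 0$ such that, for all large $n$, the method of Section~\ref{sec:methods} is $(n^{-c}, e^{-n^c})$-DP and has $\mathrm{loss}_n \leq n^{-c}$.
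        \item[(b)] Suppose that $\alpha < 2$ or $s \leq p/(p+1)$, and that $L$ exceeds a constant depending on $\alpha$. For any fixed $\varepsilon$ and any $\delta_n = o(n^{-1/2})$, every sequence of $(\varepsilon, \delta_n)$-DP methods $\cM_n$ has $\liminf_n \mathrm{loss}_n(\cM_n) > 0$.
    \end{itemize}
\end{theorem}

In case (a), no compromise is needed in the limit. The release contains outliers of the right number, size and direction, and even someone who knows $P$ cannot tell it from a real sample. In case (b), no choice of scatter matrices and no other private method removes the loss. The tail threshold lies where the largest record reaches order $\sqrt{n}$. The smoothness threshold stays below one derivative in every dimension.

The closest earlier guarantees that we know of concern parametric models. Smith \cite{Smith11} constructed efficient private estimators. Awan and Cai \cite{AC20} showed that sampling from a fitted parametric model violates (i). They gave synthetic data that preserve an efficient estimator, and proved convergence of the joint law for an idealized conditional version of their method. Work on private sampling \cite{RSSS21,CN24} uses total variation as we do, for discrete or Gaussian families and with an output smaller than the input. The nonparametric results of \cite{WZ10,BSV24,DHZ26} treat bounded domains and measure how well the release approximates a distribution or a class of queries. Such criteria do not determine the joint law of the records or the behavior of the extreme ones.

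The paper makes three contributions: (i) We introduce \textit{stratified latent anonymization} (SLA), a DP relative of SA and ICSA that attains Theorem~\ref{theo:main}(a). (ii) Under the same assumptions, we show that SLA preserves the values of asymptotically linear estimators on the given sample, while its output is asymptotically independent of the original outliers. (iii) We prove the two impossibility results in Theorem~\ref{theo:main}(b), which show that both thresholds are sharp.

Section~\ref{sec:methods} defines the model and the method. Section~\ref{sec:results} gives the further guarantees and explains the thresholds, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Population model}\label{subsec:model}

Write $\jp{z} = 1 + |z|$. Let $\cF(\alpha, s, L)$ be the set of probability densities on $\R$ of the form
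\[
f(z) = \jp{z}^{-1 - a_\pm} e^{g(z)} \quad \text{for } \pm z \geq 0,
\]
where $a_+, a_- \in [\alpha, L]$ and the function $g$ has limits at $\pm\infty$ and satisfies
\begin{align}
    &|g(z)| \leq L, \qquad |g(z) - g(\tilde z)| \leq L \left( |z - \tilde z| / \jp{z} \right)^s \quad \text{for all } z, \tilde z, \label{eq:holder}\\
    &|g(z) - g(\pm\infty)| \leq L \jp{z}^{-1/L} \quad \text{for } \pm z \geq 0. \label{eq:tail}
\end{align}
The class $\cP(\alpha, s, L)$ consists of the laws of $x = Az$, where $\|A\|, \|A^{-1}\| \leq L$ and $z_1, \ldots, z_p$ are independent with densities in $\cF(\alpha, s, L)$.

For large enough $L$, the latent densities may be shifted and scaled Student densities with at least $\alpha$ degrees of freedom, or normal densities contaminated by them. They may also have any positive $s$-H\"older shape on a bounded interval, which allows separate clusters. A linear regression with such predictors and an independent error of this type belongs to the model.

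For the rest of this section, $\alpha > 2$ and $s > p/(p+1)$. SLA is built from a pilot estimate and a local step. Each is applied to a subsample of size proportional to $n$, but all tuning parameters are expressed through the total size $n$. Let $R$ be the smallest power of two that is at least $n^{(\alpha + 2)/(4\alpha)}$, and let $Q = [-R, R)^p$.

\subsection{Pilot estimate}\label{subsec:pilot}

The pilot consists of an unmixing matrix $\hat W$ and a probability density $\mu$ on $Q$. They are computed from the two halves of a subsample.

In place of a pair of scatter matrices we use a characteristic function criterion, as in \cite{EK03,CB05}. One row can change it by only $\cO(1/n)$. Let $\cW$ be the set of matrices $W$ with unit-length rows $w_1', \ldots, w_p'$ and $\|W^{-1}\| \leq L^2$. For a characteristic function $\varphi$ on $\R^p$, put
\[
\Delta_\varphi(W) = \sup_{\|u\| \leq 1} \Big| \varphi(W'u) - \prod_{j=1}^p \varphi(u_j w_j) \Big|.
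\]
Let $\hat\varphi$ be the empirical characteristic function of the first half. Following \cite{MT07}, we draw $\hat W$ from a fixed $(1/n)$-net of $\cW$, of size polynomial in $n$, with probabilities proportional to $\exp\{-n^{3/4} \Delta_{\hat\varphi}(W)\}$.

Next let $r = \lceil n^{1/(10L + 20)} \rceil$. Cut $\R$ at $\pm 2r$ and at the multiples of $1/r$ in $[-r, r]$. For each coordinate $j$ of $y = \hat W x$, compute the relative frequencies of these bins in the second half. Add independent Laplace noise of scale $n^{-3/4}$, and raise any value below $1/n$ to $1/n$. On $[-r, r)$, let $\hat f_j$ be $r$ times the noisy frequency of the bin. With $\hat\pi_1$ and $\hat\pi_2$ the total noisy frequencies of $[r, \infty)$ and $[2r, \infty)$, set
\[
\hat a = \log_2(\hat\pi_1/\hat\pi_2), \qquad \hat f_j(z) = \hat a \hat\pi_1 r^{\hat a} z^{-1 - \hat a} \quad \text{for } z \geq r.
\]
The left tail is treated likewise. Finally, $\mu(y) \propto \prod_j \hat f_j(y_j)$ on $Q$.

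\subsection{Local step}\label{subsec:local}

Fix a pilot $(\hat W, \mu)$ and parameters $\gamma, t, b$, which are chosen in Section~\ref{subsec:parameters}. Cutting each axis at $0, \pm 1, \pm 2, \pm 4, \ldots$ divides $Q$ into $\cO(\log^p n)$ \textit{blocks}. A block $B$ is \textit{dense} if $N_B := n \int_B \mu \geq n^\gamma$. For a dense block, put
\[
m_B = \lceil N_B^t \rceil, \qquad d_B = \lceil \tfrac12 \log_2 N_B \rceil,
\]
and divide $B$ into $m_B^p$ congruent \textit{cells} by cutting each side into $m_B$ parts.

Halving a side of a cell $d_B$ times gives a binary tree of intervals, with the leaves at level $0$ and the whole side at level $d_B$. A \textit{slab} is the part of a cell in which one given coordinate lies in one given leaf. Define $\rho(y) = 2^{-d_B}$ on each dense block $B$ and $\rho(y) = 1$ everywhere else in $\R^p$. All of these objects depend only on the pilot.

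The local step maps its input to latent records $y_i = \hat W x_i$ and proceeds as follows.
\begin{enumerate}
    \item (Check) Add Laplace noise of scale $\sqrt{b}$ to the smallest number of records in a slab. If the result is below $2b$, or if there is no dense block, replace all records by independent draws from $\mu$ and go to step 5.
    \item (Replacement) Independently replace each record $y_i$, with probability $\rho(y_i)$, by a draw from the density proportional to $\rho\mu$. The other records are \textit{retained}.
    \item (Jitter) Treat each coordinate of each retained record independently. Start from its leaf, and move to the parent for as long as a fair coin shows heads and the root has not been reached. Redraw the coordinate uniformly from the final interval.
    \item (Permutation) Within each cell, apply an independent uniform permutation to each column of the retained records.
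    \item (Release) Put the rows in uniformly random order and map them back by $\hat W^{-1}$.
\end{enumerate}

Step 4 is the masking operation of SA and ICSA, restricted to cells. Step 1 is an instance of propose-test-release \cite{DL09}, and step 2 is a non-uniform privacy blanket in the sense of \cite{BBGN19}. Step 3 is a dyadic analog of Cauchy noise. It was suggested by the result of Peres and Sly \cite{PS14} that sufficiently heavy-tailed perturbations of the integers hide the deletion of a point.

\subsection{Stratified latent anonymization and parameter selection}\label{subsec:parameters}

Split $X$ into halves $X_1$ and $X_2$. Compute a pilot from $X_2$ and apply the local step to $X_1$, which gives $X_1^*$. Then compute a new pilot from $X_1^*$ and apply the local step to $X_2$, which gives $X_2^*$. SLA releases $X^* = (X_1^*, X_2^*)$. This alternation follows Nussbaum's method of globalizing a local approximation \cite{Nussbaum96}.

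We take $\gamma \in (0,1)$ to be the accuracy exponent of the pilot, given by Lemma~\ref{lem:pilot}, and choose
\begin{equation}\label{eq:t}
    \frac{1 - s}{2s} < t < \frac{1}{2p}, \qquad b = \lceil n^{\gamma(1 - 2pt)/4} \rceil.
\end{equation}
Such a $t$ exists exactly when $s > p/(p+1)$. The method uses the bounds $\alpha, s, L$, but not $A$, the latent densities or their actual tail indices.

\section{Results}\label{sec:results}

\paragraph{Agreement on the given sample}
Theorem~\ref{theo:main}(a) compares two laws, and an independent second sample would meet that standard too. An analyst may also want the estimates that the confidential sample itself would have given.

\begin{theorem}\label{theo:agreement}
    Let $\alpha > 2$ and $s > p/(p+1)$, fix $P \in \cP(\alpha, s, L)$, and let $X^*$ be the output of SLA. For every $h \in L^2(P)$,
    \[
    \frac{1}{\sqrt{n}} \sum_{i=1}^n \{ h(x_i^*) - h(x_i) \} \to 0 \quad \text{in probability}.
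    \]
    Consequently, if $T_n(X) = \theta + n^{-1} \sum_i h(x_i) + o_P(n^{-1/2})$ for some $h \in L^2(P)$, then $T_n(X^*) = T_n(X) + o_P(n^{-1/2})$.
\end{theorem}

This covers means and quantiles and, under their usual moment and regularity conditions, covariances, regression coefficients and M-estimators. The data holder need not know which of them will be computed.

\paragraph{Replication of outliers}
At the same time, the release carries almost no information on the actual outliers.

\begin{corollary}\label{cor:outliers}
    Under the assumptions of Theorem~\ref{theo:agreement}, let $O \subset \R^p$ satisfy $P(O) \leq k/n < 1$, and let $X_O$ be the collection of rows of $X$ that lie in $O$. Let $\tilde X \sim P^n$ be independent of $X$. For large $n$, the laws of $(X_O, X^*)$ and $(X_O, \tilde X)$ are within total variation distance $(6k + 1) n^{-c}$, with $c$ as in Theorem~\ref{theo:main}(a).
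\end{corollary}

For bounded $k$, the outlier replication error of \cite{PV26}, computed for the records in $O$, thus behaves as it would if $X^*$ were a fresh sample from the population.

\paragraph{Origin of the thresholds}
The following is an informal guide to the proofs. The latent basis is estimated with an error of about $n^{-1/2}$, which displaces a record of size $r$ by about $r/\sqrt{n}$. For $\alpha > 2$ this is small for every record, so the most extreme ones can be regenerated from the fitted tails. For $\alpha < 2$, the few largest records carry a fixed share of the information on the basis. A lossless release must pass that information on, and a private one cannot do so in full.

The smoothness threshold comes from the same uncertainty about the basis. A latent density can contain an oscillation of frequency $n^{1/(2s)}$ that still affects the law of the sample. Its direction is known only to within $n^{-1/2}$, so about $n^{p/(2s) - (p-1)/2}$ different waves have to be preserved. This number is $o(n)$ exactly when $s > p/(p+1)$.

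\paragraph{Role of the tail condition}
Condition \eqref{eq:tail} cannot simply be dropped from Theorem~\ref{theo:main}(a). Take $f_0(z) \propto \jp{z}^{-1-\alpha}$ and $f_1(z) \propto f_0(z) \exp\{\beta(n^{-1/\alpha} z - 2)\}$, where $\beta \geq 0$ is a smooth bump on $[-1,1]$. Both satisfy \eqref{eq:holder} for large $L$. Samples from them can be coupled to differ in $\cO(1)$ rows on average, so a method with $\varepsilon, \delta \to 0$ has asymptotically the same output law for both. Yet their numbers of records in $[n^{1/\alpha}, 3n^{1/\alpha}]$ have different Poisson limits.

\section{Discussion}\label{sec:discussion}

The conflict between representing and protecting outliers described in \cite{PV26} has a precise boundary in the heavy-tailed independent component model. Above tail index two it disappears asymptotically, given less than one derivative of smoothness. Below that index it affects every DP method. The positive result also shows that latent permutation can be made private and efficient by permuting locally, jittering slightly, and regenerating the records that have too few neighbors.

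The privacy guarantee holds for every data set, but the utility guarantees need the model. In particular, they do not cover exactly Gaussian components, discrete variables or contamination that breaks latent independence. The results are asymptotic with $p$ fixed, and the exponent $c$ obtained from our proof is small. The pilot searches a net of size $n^{\cO(p^2)}$ and, unlike ICSA, is not affine equivariant. We have made no numerical study.

The pilot enters the proofs only through Lemma~\ref{lem:pilot}, so a private version of invariant coordinate selection with the same accuracy could replace it. The boundary case $\alpha = 2$ with $s > p/(p+1)$ remains open, as does the question of whether Theorem~\ref{theo:main}(a) holds with $\delta = 0$.

\appendix

\section{Auxiliary lemmas and proofs of the main results}\label{sec:proofs}

Throughout, $n$ is large, and $C, c > 0$ are constants that depend only on $p, \alpha, s, L$ and the fixed tuning exponents. They may change from line to line. We use the standard properties of DP under post-processing and composition, and those of the Laplace and exponential mechanisms \cite{DR14}. By Pinsker's inequality, densities $q_1, q_2$ satisfy
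\begin{equation}\label{eq:pinsker}
    \TV(q_1^n, q_2^n)^2 \leq n \int (q_1/q_2 - 1)^2 q_2 .
\end{equation}
By \eqref{eq:holder}, every $f \in \cF(\alpha, s, L)$ satisfies
\begin{equation}\label{eq:logf}
    |\log f(z) - \log f(\tilde z)| \leq C ( |z - \tilde z|/\jp{z} )^s \quad \text{if } |z - \tilde z| \leq \jp{z}/2.
\end{equation}

\subsection{The pilot}

Until Section~\ref{subsec:lower} we assume $\alpha > 2$ and $s > p/(p+1)$. Let $W_0 \in \cW$ be $A^{-1}$ with its rows scaled to unit length. For every signed permutation matrix $\Pi$, the components of $\Pi W_0 x$ are independent with densities in $\cF(\alpha, s, L_1)$, where $L_1$ depends only on $L$. Indeed, scaling a component by $\lambda \in [1/L, L]$ replaces $g(z)$ with $g(z/\lambda) - \log\lambda + (1 + a_\pm)\log(\jp{z}/\jp{z/\lambda})$. The last term is continuous and has derivative $\cO(\jp{z}^{-2})$.

\begin{lemma}\label{lem:identify}
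    If $\varphi$ is the characteristic function of $P \in \cP(\alpha, s, L)$, then $\Delta_\varphi(W) \geq c \min_\Pi \|W - \Pi W_0\|$ for all $W \in \cW$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:identify}]
    Suppose not. Then there is a sequence of pairs $(P, W)$ along which $\Delta_\varphi(W)/\min_\Pi \|W - \Pi W_0\| \to 0$. Pass to a subsequence along which $W$, $W_0$ and, by the Arzel\`a--Ascoli theorem, the latent densities converge. These densities are dominated by $C\jp{z}^{-1-\alpha}$. Hence their characteristic functions converge uniformly, together with their first derivatives.

    Let $\psi_k$ be the logarithm, near $0$, of the $k$th limiting characteristic function, and denote derivatives by dots. As $\alpha > 2$, $\psi_k$ is twice continuously differentiable. Moreover, $\ddot\psi_k$ is not constant on any neighborhood of $0$. Otherwise all moments would be finite, whereas the limiting density is at least $c\jp{z}^{-1-L}$.

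    In the limit $\Delta_\varphi(W) = 0$. With $G = W W_0^{-1}$, this says that $\sum_k \psi_k((G'u)_k)$ is, near $0$, a sum of functions of the individual $u_j$. Taking mixed derivatives gives
    \[
    \sum_k G_{ik} G_{jk} \ddot\psi_k((G'u)_k) = 0, \qquad i \neq j.
    \]
    The arguments $(G'u)_k$ vary freely, so $G_{ik} G_{jk} = 0$ for all $k$. Thus the invertible matrix $G$ has one non-zero entry in each row and column. As $W$ and $W_0$ have unit rows, $G$ is a signed permutation.

    After relabeling, we therefore have $W = (I + E) W_0$ along the sequence, with $0 \neq E \to 0$ and $\Delta_\varphi(W) = o(\|E\|)$. We may assume $E/\|E\| \to H$. Expanding the expression in $\Delta_\varphi$ to first order in $E$ and passing to the limit gives, for small $u$,
    \[
    \sum_{j \neq k} H_{jk} u_j \{ \dot\psi_k(u_k) - \dot\psi_k(0) \} = 0.
    \]
    Differentiating yields $H_{jk} \ddot\psi_k(u_k) + H_{kj} \ddot\psi_j(u_j) = 0$ for $j \neq k$, so $H$ is diagonal. The rows of both $W_0$ and $(I + E)W_0$ have unit length, which to first order forces $H_{jj} = 0$. This contradicts $\|H\| = 1$. \qed
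\end{proof}

Let $\eta = n^{-1/2} \log n$. Call a pilot $(\hat W, \mu)$ \textit{good} for $P$ if the following hold for $x \sim P$.
\begin{itemize}
    \item[(G1)] We have $\hat W x = (I + E) z$, where $\|E\| \leq \eta$ and the $z_j$ are independent with densities $f_j \in \cF(\alpha, s, L_1)$.
    \item[(G2)] The density $q$ of $y = \hat W x$ conditional on $y \in Q$ satisfies $|q/\mu - 1| \leq n^{-\gamma}$ on $Q$.
\end{itemize}
Under (G1), let $e_j'$ be the rows of $(I + E)^{-1} - I$, so that $\|e_j\| \leq 2\eta$. On $Q$,
\begin{equation}\label{eq:q}
    q(y) \propto \prod_j f_j(y_j + e_j'y), \qquad |e_j'y| \leq C \eta R \leq C n^{(2-\alpha)/(4\alpha)} \log n \leq n^{-c}.
\end{equation}

\begin{lemma}\label{lem:pilot}
    The pilot is $(Cn^{-1/4}, 0)$-DP. There is $\gamma = \gamma(p, \alpha, s, L) \in (0,1)$ such that, on a sample from any $P \in \cP(\alpha, s, L)$, it is good with probability at least $1 - C/n$.
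\end{lemma}

\begin{proof}[Lemma \ref{lem:pilot}]
    Changing one row changes $\Delta_{\hat\varphi}$ by $\cO(1/n)$, and it changes the bin frequencies by $\cO(1/n)$ in $\ell_1$. This gives the privacy claim.

    Each estimate below fails with probability $\cO(1/n)$. By Markov's inequality, $\hat\varphi$ is $n$-Lipschitz. Hoeffding's inequality on an $n^{-2}$-net then gives $|\hat\varphi - \varphi| \leq C\sqrt{\log n/n}$ on the ball of radius $\sqrt{p}$. The same bound follows for $|\Delta_{\hat\varphi} - \Delta_\varphi|$ on $\cW$. The function $\Delta_\varphi$ is $C$-Lipschitz and vanishes at $W_0$. Also, $\Delta_{\hat\varphi}(\hat W)$ exceeds the minimum over the net by at most $Cn^{-3/4}\log n$. Hence $\Delta_\varphi(\hat W) \leq C\sqrt{\log n/n}$, and Lemma~\ref{lem:identify} gives (G1).

    Condition on such a $\hat W$. We have $|y_j - z_j| \leq \sqrt{\eta}$ outside an event of probability $\cO(\sqrt{\eta})$, and $f_j$ is bounded. So the probabilities that $y_j$ and $z_j$ lie in a given bin differ by $\cO(\sqrt{\eta})$. After sampling error and noise, every frequency is within $n^{-1/5}$ of the $f_j$-probability of its bin. That probability is at least $c r^{-2-L} \geq c n^{-1/10}$, so all relative errors are $\cO(n^{-1/10})$. With \eqref{eq:logf}, this gives $\hat f_j/f_j = 1 + \cO(n^{-c})$ on $[-r, r)$.

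    For $z \geq r$, condition \eqref{eq:tail} gives $f_j(z) = e^{g(\infty)} z^{-1-a_+}\{1 + \cO(n^{-c})\}$. Integrating over $[r, \infty)$ and $[2r, \infty)$ shows that $\hat a = a_+ + \cO(n^{-c})$ and
    \[
    \hat f_j(z)/f_j(z) = \{1 + \cO(n^{-c})\} (z/r)^{a_+ - \hat a} = 1 + \cO(n^{-c}\log n), \qquad r \leq z \leq R.
    \]
    The left tail is the same. Now \eqref{eq:logf} and \eqref{eq:q} give (G2) for small enough $\gamma$. \qed
\end{proof}

\subsection{Privacy of the local step}

For two laws write $U \approx V$ if, for all events $F$, we have $U(F) \leq e^\varepsilon V(F) + \delta$ and $V(F) \leq e^\varepsilon U(F) + \delta$, where
\[
\varepsilon \leq C \xi \log n, \qquad \delta \leq C n e^{-c\sqrt{b}}, \qquad \xi := b^{-1/4}.
\]
Up to the constants, this relation is preserved by post-processing and by a bounded number of products or successive comparisons.

\begin{lemma}\label{lem:tree}
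    Place particles on the leaves of a binary tree of depth $d \leq \log_2 n$, and let them climb independently as in step 3. Let $c_v$ be the number that stop at node $v$. Consider two placements that have at least $b/4$ particles on every leaf and differ by moving one particle. The resulting laws $U, V$ of $(c_v)$ satisfy $U \approx V$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:tree}]
    Let $k_v$ be the number of particles that pass from $v$ to its parent. It is the number starting in the subtree of $v$ minus the number stopping there, so it is determined by the placement and $(c_v)$. The probability of $(c_v)$ is
    \[
    \prod_{v \neq \mathrm{root}} \binom{c_v + k_v}{k_v} 2^{-c_v - k_v}.
    \]
    With $(c_v)$ held fixed, moving one particle changes at most $2d$ of the $k_v$, each by $\pm 1$. The corresponding factor is multiplied by $(c_v + k_v + 1)/(2k_v + 2)$ or by $2k_v/(c_v + k_v)$.

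    If $v$ has level $\ell$, its subtree has $2^\ell$ leaves, and each particle on them reaches $v$ with probability $2^{-\ell}$. So the number $c_v + k_v$ of arrivals at $v$ is binomial with mean at least $b/4$. Given this number, $k_v$ is binomial with success probability $1/2$. By Chernoff's bound, outside an event of $U$-probability $Cde^{-c\xi^2 b}$, all affected nodes have $c_v + k_v \geq b/8$ and $|2k_v/(c_v + k_v) - 1| \leq \xi$. There the likelihood ratio is $e^{\cO(d\xi)}$. This proves one inequality, and the other follows by symmetry. \qed
\end{proof}

\begin{lemma}\label{lem:privacy}
    For every pilot, good or not, and any two inputs differing in one row, the output laws $U, V$ of the local step satisfy $U \approx V$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:privacy}]
    We may assume that there is a dense block. The check is $(b^{-1/2}, 0)$-DP. If one input has a slab with fewer than $b$ records, both inputs fail the check with probability at least $1 - e^{-\sqrt{b}}$, and their outputs then have the same law. It remains to compare steps 2--5 when all slabs of both inputs contain at least $b$ records.

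    Let $S$ be the list of the counts $(c_v)$ for all sides of all cells. It determines the number of retained records in each cell, and hence the number of replaced records. Because of the permutations in steps 4 and 5, the output can be generated from $S$ alone. It is therefore enough to show that adding one record $y$ to a data set with at least $b - 1$ records per slab changes the law of $S$ only within $\approx$.

    If $y$ lies in no dense block, it is always replaced and $S$ is unaffected. Otherwise only the cell of $y$ matters, since different cells contribute independently to $S$. Let $d$ be its depth, let $\rho = 2^{-d} \leq 1/2$, and let $k$ be the number of its other records. It has $2^d$ disjoint slabs, so $k\rho \geq b - 1$.

    The number of retained records is $\mathrm{Bin}(k, 1 - \rho)$ without $y$ and $\mathrm{Bin}(k + 1, 1 - \rho)$ with $y$. At the value $k - j$, the ratio of the second probability to the first is $(k + 1)\rho/(j + 1)$. This is $1 + \cO(\xi)$ when $|j - k\rho| \leq \xi k\rho$. Under both laws, that range has probability at least $1 - 2e^{-c\sqrt{b}}$.

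    Given a common size in this range, the retained sets $T$ (without $y$) and $T_+$ (with $y$) are uniformly distributed. Couple them by drawing $T_+$ and, if it contains $y$, exchanging $y$ for a uniformly chosen record of the cell outside $T_+$. The two sets then differ in at most one record.

    Call $T$ sparse if it has fewer than $b/4 + 1$ records in some slab. If $T$ is not sparse, Lemma~\ref{lem:tree} applies to each of the $p$ independent trees. So the conditional laws of the counts given $T$ and given $T_+$ are related by $\approx$. Finally, records are retained independently with probability at least $1/2$, so the unconditional probability that $T$ is sparse is at most $p 2^d e^{-cb}$. Averaging over the coupling and the common size proves the claim. \qed
\end{proof}

\subsection{Utility of the local step}

\begin{lemma}\label{lem:utility}
    Fix a pilot that is good for $P \in \cP(\alpha, s, L)$. If the input of the local step has law $P^{n_1}$, where $n/3 \leq n_1 \leq n$, then the law of its output is within total variation distance $n^{-c}$ of $P^{n_1}$.
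\end{lemma}

\begin{proof}[Lemma \ref{lem:utility}]
    We work with $y = \hat W x$. The probability that some record lies outside $Q$ is at most $CnR^{-\alpha} \leq Cn^{(2-\alpha)/4}$. We may therefore replace the law of $y$ by $q$, both as the input and as the target. By \eqref{eq:logf} and \eqref{eq:q}, $q(y)$ is within a constant factor of $\prod_j f_j(y_j)$. In particular, $q$ varies by at most a constant factor on each block.

    We first make the input a product within each cell. Let $B$ be a dense block with longest side $r_B$. By (G2), $N_B \leq Cn r_B^{-\alpha} \leq Cn r_B^{-2}$. If $y$ lies in a cell $K \subset B$ with center $y_K$, it follows that
    \[
    |e_j'(y - y_K)| \leq C\eta r_B/m_B \leq C N_B^{-1/2-t} \log n.
    \]
    Put $\zeta_B = (N_B^{-1/2-t} \log n)^s$. Let $q^\circ$ equal $q$ outside the dense blocks. On each cell $K$, let it have the same mass as $q$ and be proportional to $\prod_j f_j(y_j + e_j'y_K)$. By \eqref{eq:logf}, $q^\circ/q = 1 + \cO(\zeta_B)$ on $B$. The lower bound on $t$ in \eqref{eq:t} means that $s + 2st > 1$, so
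    \begin{equation}\label{eq:sum}
        \sum_{B \text{ dense}} N_B \zeta_B^2 \leq C (\log n)^{p+2} n^{-\gamma(s + 2st - 1)} \leq n^{-c}.
    \end{equation}
    By \eqref{eq:pinsker}, we may take the input to be a sample from $q^\circ$.

    Next consider the check. By the upper bound on $t$, a slab in $B$ has expected count at least
    \[
    c N_B m_B^{-p} 2^{-d_B} \geq c N_B^{1/2 - pt} \geq c b^2.
    \]
    There are $\cO(n)$ slabs. By Chernoff's bound and the Laplace tail bound, the check fails with probability at most $Cne^{-c\sqrt{b}}$. We may therefore omit it.

    We now compute the output law. Condition on which records are retained and on their cells. The coordinates of the retained records are then all independent, and identically distributed within each column of each cell. This remains true after step 3, so step 4 does not change their joint law. Steps 2 and 3 act on each record separately. Hence the output is an i.i.d.\ sample, with density
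    \[
    q^* = (1 - \rho) q^{J} + \kappa \rho \mu, \qquad \kappa = \frac{\int \rho q}{\int \rho \mu} = 1 + \cO(n^{-\gamma}),
    \]
    where $q^J$ denotes $q^\circ$ after jittering within the cells.

    Let $f$ be the conditional density of one coordinate under $q^\circ$ in a cell of $B$. Jittering replaces $f$ by a mixture of the densities $f^{(\ell)}$, $0 \leq \ell \leq d_B$, where $f^{(\ell)}$ averages $f$ over each interval of level $\ell$. The weight of $f^{(\ell)}$ is at most $2^{-\ell}$. The level-$\ell$ interval containing $z$ has length at most $\jp{z} 2^{\ell - d_B}/m_B$. So \eqref{eq:logf} and \eqref{eq:q} give $f^{(\ell)}/f = 1 + \cO(2^{\ell s} \zeta_B)$. Since $s < 1$, the series $\sum_\ell 2^{-\ell(1-s)}$ converges, and $q^J/q = 1 + \cO(\zeta_B)$ on $B$.

    By (G2), we also have $\kappa\mu/q = 1 + \cO(n^{-\gamma})$. Each dense block contributes at most $1$ to $n\int\rho^2\mu$, and each other block at most $n^\gamma$. Using \eqref{eq:sum},
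    \[
    n \int (q^*/q - 1)^2 q \leq C \sum_{B \text{ dense}} N_B \zeta_B^2 + C n^{-2\gamma} n^{\gamma} \log^p n \leq n^{-c}.
    \]
    Inequality \eqref{eq:pinsker} completes the proof. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:main}(a)]
    A row of $X_1$ is used in one local step. A row of $X_2$ is used in one pilot and one local step. Since $b$ grows as a power of $n$, Lemmas~\ref{lem:pilot} and~\ref{lem:privacy} and composition give the privacy claim.

    The first pilot is good with probability $1 - \cO(1/n)$, and $X_1$ is independent of it and of $X_2$. By Lemma~\ref{lem:utility}, the law of $(X_1^*, X_2)$ is within $n^{-c}$ of $P^n$. If this law were exactly $P^n$, the same argument with the halves exchanged would put the law of $(X_1^*, X_2^*)$ within $n^{-c}$ of $P^n$. The triangle inequality gives the result, after decreasing $c$. \qed
\end{proof}

\begin{proof}[Theorem \ref{theo:agreement}]
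    Under $P^n$, the centered sum of a function with small $L^2(P)$-norm is small on the scale $\sqrt{n}$, by Chebyshev's inequality. By Theorem~\ref{theo:main}(a), the same holds for $X^*$. We may thus assume that $h$ is Lipschitz with compact support, and we let constants depend on $h$. As in the preceding proofs, it suffices to consider one local step with a fixed good pilot, input density $q$ and no check. We view $h$ as a function of $y$.

    Blocks that meet the support of $h$ have $N_B \geq cn$. They are therefore dense, their cells have diameter $\cO(n^{-t})$, and $\rho = \cO(n^{-1/2})$ on them. Let $\bar h$ equal $h(y_K)$ on each cell $K$ and $0$ elsewhere. Then $\|h - \bar h\|_\infty = \cO(n^{-t})$. By Lemma~\ref{lem:utility} and Chebyshev's inequality, the sums of $h - \bar h$ over the input and the output differ by $o_P(\sqrt{n})$.

    Steps 3 and 4 keep the retained records in their cells, so only step 2 changes the sum of $\bar h$. The change is a sum of i.i.d.\ terms with mean $\int \rho \bar h (\kappa\mu - q) = \cO(n^{-1/2-\gamma})$ and second moment $\cO(n^{-1/2})$. It is therefore $o_P(\sqrt{n})$.

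    Finally, by Theorem~\ref{theo:main}(a), the expansion of $T_n$ also holds with $X^*$ in place of $X$. This gives the second claim. \qed
\end{proof}

\begin{proof}[Corollary \ref{cor:outliers}]
    Form $X^\circ$ by replacing each row of $X$ in $O$ by an independent draw from $P(\cdot \mid O^c)$. Then $X^\circ$ is independent of $X_O$, and on average it differs from $X$ in at most $k$ rows. Changing one row moves the output law by at most $e^\varepsilon - 1 + \delta \leq 3n^{-c}$ in total variation. So $(X_O, X^*)$ is within $3kn^{-c}$ of the independent pair $(X_O, \cM(X^\circ))$. The law of $\cM(X^\circ)$ is in turn within $(3k + 1)n^{-c}$ of $P^n$. \qed
\end{proof}

\subsection{The impossibility results}\label{subsec:lower}

The first proof uses the standard combination of coupling and group privacy, as in \cite{ASZ18}.

\begin{proof}[Theorem \ref{theo:main}(b), case $\alpha < 2$]
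    Let all $z_j$ have density $f_0(z) = (\alpha/2)\jp{z}^{-1-\alpha}$, and let $\tau = n^{-1/\alpha}$. Define laws $P_0, P_1, P_2$ by taking $x_j = z_j$ for $j \geq 2$ and, respectively,
    \[
    x_1 = z_1, \qquad x_1 = z_1 + \tau z_2, \qquad x_1 = z_1 + \tau z_2 \mathbf{1}\{|z_2| \leq 1/\tau\}.
    \]
    For large $L$, both $P_0$ and $P_1$ belong to $\cP(\alpha, s, L)$. Since $\log f_0$ is Lipschitz and $\alpha < 2$,
    \[
    \int (dP_2/dP_0 - 1)^2 dP_0 \leq C\tau^2 \E[ z_2^2 \mathbf{1}\{|z_2| \leq 1/\tau\} ] \leq C\tau^\alpha = C/n.
    \]
    Hence $dP_2^n/dP_0^n$ has bounded second moment. Fix an event $F$, let $w(X) = \Pr\{\cM_n(X) \in F \mid X\}$, and write $\E_i$ for expectation under $P_i^n$. The Cauchy--Schwarz inequality gives $\E_2 w \leq C (\E_0 w)^{1/2}$.

    Build samples $X^{(1)}, X^{(2)}$ from $P_1, P_2$ using the same latent variables. They differ in a binomial number $N$ of rows, with $\E N \leq 1$. Applying the definition of DP $N$ times gives $w(X^{(1)}) \leq e^{\varepsilon N} \{ w(X^{(2)}) + N\delta_n \}$. Every exponential moment of $N$ is bounded uniformly in $n$. H\"older's inequality with exponents $10$ and $10/9$ therefore yields
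    \begin{equation}\label{eq:transfer}
        \E_1 w \leq C_\varepsilon \{ (\E_2 w)^{9/10} + \delta_n \} \leq C_\varepsilon \{ (\E_0 w)^{9/20} + \delta_n \}.
    \end{equation}

    For $\lambda \geq 2$, let $F$ be the event that some row satisfies $|x_2| \geq \lambda/\tau$ and $|x_1 - \tau x_2| \leq 1$. A given row does so with probability at least $c\lambda^{-\alpha}/n$ under $P_1$. Under $P_0$ it does so with probability at most $C\lambda^{-1-\alpha} \cdot \lambda^{-\alpha}/n$. Thus $P_1^n(F) \geq c\lambda^{-\alpha}$ and $P_0^n(F) \leq C\lambda^{-1-2\alpha}$.

    If $\mathrm{loss}_n(\cM_n) \to 0$ along a subsequence, then \eqref{eq:transfer} gives $c\lambda^{-\alpha} \leq C_\varepsilon \lambda^{-9(1+2\alpha)/20}$ for all $\lambda \geq 2$. This is false for large $\lambda$, because $9(1 + 2\alpha)/20 > \alpha$. \qed
\end{proof}

For the remaining case, let $s \leq p/(p+1)$, $a = \max(\alpha, 3)$ and $f_0(z) = (a/2)\jp{z}^{-1-a}$. Write $x = (x_1, v)$ with $v \in \R^{p-1}$. Let $\phi(v)$ be the density $\prod_k f_0(v_k)$ conditioned on $\|v\| \leq \sqrt{n}$. Fix $\tau \in (0, 1]$, on which the constants below do not depend, and put
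\[
\theta = \tau n^{-1/2}, \qquad \Omega = \theta^{-1/s}, \qquad D = \Omega^p n^{-(p-1)/2}.
\]
The assumption on $s$ gives $\Omega^p \geq \theta^{-(p+1)}$, and so
\begin{equation}\label{eq:D}
    D \geq n \tau^{-(p+1)}.
\end{equation}
Let $\beta$ be a fixed non-zero smooth even function supported in $[-1, 1]$, and put $u_\omega(z) = \beta(z)\sin(\omega z)$. Draw $\omega$ uniformly from $[\Omega, 2\Omega]$. Independently, draw $e$ uniformly from the ball of radius $n^{-1/2}$ in $\R^{p-1}$.

\begin{lemma}\label{lem:fourier}
    For measurable $k : \R^p \to [0,1]$, let $J_k = \int k(x) u_\omega(x_1 + e'v) \phi(v) \, dx$. Then $\E_{e,\omega} J_k^2 \leq C/D$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:fourier}]
    As $|e'v| \leq 1$ on the support of $\phi$, the integrand vanishes for $|x_1| > 2$. The function $G(x) = k(x)\phi(v)\mathbf{1}\{|x_1| \leq 2\}$ has bounded $L^1$- and $L^2$-norms. Let $\hat G$ be its Fourier transform, and write $\beta(z) = \int \check\beta(\sigma) \exp(\mathrm{i}\sigma z) \, d\sigma$ with $\check\beta$ rapidly decreasing. Then
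    \[
    |J_k| \leq \int |\check\beta(\sigma)| \, \big| \hat G\big( (\omega + \sigma)(1, e) \big) \big| \, d\sigma.
    \]
    The range $|\sigma| > \Omega/2$ contributes $\cO(\Omega^{-p}) = \cO(1/D)$.

    For $|\sigma| \leq \Omega/2$, the map $(\omega, e) \mapsto (\omega + \sigma)(1, e)$ is injective with Jacobian at least $(\Omega/2)^{p-1}$. So the random vector $(\omega + \sigma)(1, e)$ has density at most $C/D$. By Plancherel's theorem, the mean square of $|\hat G|$ at this vector is at most $C/D$. Minkowski's inequality in $\sigma$ finishes the proof. \qed
\end{proof}

The next proof applies this bound to one record at a time. This resembles the use of orthogonality in lower bounds for local privacy \cite{DJW18}.

\begin{proof}[Theorem \ref{theo:main}(b), case $s \leq p/(p+1)$]
    Under $P_e$, let $x_1 + e'v$ and the coordinates of $v$ be independent with density $f_0$. Define $P_{e,\omega}$ in the same way, but give $x_1 + e'v$ the density $f_0 + \theta u_\omega$. This is a density for large $n$, since $u_\omega$ is odd. Moreover,
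    \[
    \theta |u_\omega(z) - u_\omega(\tilde z)| \leq C\theta \min(1, \Omega|z - \tilde z|) \leq C|z - \tilde z|^s,
    \]
    so both laws belong to $\cP(\alpha, s, L)$ for large $L$.

    The statistic $n^{-1/2} \sum_i u_\omega(x_{i1} + e'v_i)$ has mean $0$ under $P_e^n$ and mean $\tau \int u_\omega^2 \geq c\tau$ under $P_{e,\omega}^n$. The function $u_\omega$ is bounded, and the variance lies in $[c, C]$ under both laws. By the Berry--Esseen theorem, uniformly in $e$ and $\omega$,
    \begin{equation}\label{eq:separated}
        \TV(P_{e,\omega}^n, P_e^n) \geq c\tau - o(1).
    \end{equation}

    We show that the outputs are on average much closer. Conditioning every record on $\|v\| \leq \sqrt{n}$ changes the $n$-fold products by $\cO(n^{1 - a/2}) = o(1)$. So in bounding the distance between the outputs we may give $v$ the density $\phi$. Then $P_{e,\omega} - P_e$ has Lebesgue density $\theta u_\omega(x_1 + e'v)\phi(v)$. Let $P_0$ denote $P_e$ with $e = 0$. The likelihood ratios of $P_e$ and $P_{e,\omega}$ with respect to $P_0$ are $1 + \cO(|e'v| + \theta)$, so their second moments are at most $1 + C/n$.

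    Switch the records from $P_e$ to $P_{e,\omega}$ one at a time. At the $i$th switch, the other records $X_{-i}$ have a density $\Lambda_{e,\omega}$ with respect to $P_0^{n-1}$. Its second moment is at most $(1 + C/n)^{n} \leq C$.

    Given $X_{-i}$, let $M_x$ be the output law when the $i$th record equals $x$. We compare it with $M_0$, the output law for $x = 0$. Truncating the density of $M_x$ with respect to $M_0$ at $\exp(\varepsilon)$ and using DP, we can write
    \[
    M_x(dY) = \exp(\varepsilon) \, k(x, Y) M_0(dY) + M_x^{\mathrm{rem}}(dY).
    \]
    Here $0 \leq k \leq 1$, and $M_x^{\mathrm{rem}}$ is a measure of mass at most $\delta_n$. Both $k$ and $M_0$ depend on $X_{-i}$ but not on $(e, \omega)$. The switch therefore changes the output law, in total variation, by at most
    \[
    \theta \exp(\varepsilon) \iint \Lambda_{e,\omega}(X_{-i}) \, |J_{k(\cdot, Y)}| \, M_0(dY) \, P_0^{n-1}(dX_{-i}) + C\theta\delta_n.
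    \]
    Average over $(e, \omega)$ and apply the Cauchy--Schwarz inequality jointly in $(e, \omega, X_{-i}, Y)$. By Lemma~\ref{lem:fourier}, the average is at most $C_\varepsilon \theta (D^{-1/2} + \delta_n)$. Summing over the $n$ switches and using \eqref{eq:D} and $\delta_n = o(n^{-1/2})$ gives
    \[
    \E_{e,\omega} \TV(\cM_n P_{e,\omega}^n, \cM_n P_e^n) \leq C_\varepsilon \tau^{(p+3)/2} + o(1).
    \]

    Together with \eqref{eq:separated} and the triangle inequality, this shows that
    \[
    2 \, \mathrm{loss}_n(\cM_n) \geq c\tau - C_\varepsilon \tau^{(p+3)/2} - o(1).
    \]
    For a small enough fixed $\tau$, the right-hand side has a positive limit. \qed
\end{proof}

\end{document}
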